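# A $\mathcal{VU}$-disintegration theorem for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an arbitrary closed proper convex function $f$ on $\mathbb{R}^n$ we describe how Lebesgue measure splits along the subdifferentials of $f$. At almost every minimizer $x$ of a linear perturbation of $f$, the conditional density on $\partial f(x)$ is a polynomial of degree at most $d=\dim\mathcal{U}(x)$, and its $d$-th root is concave when $d\ge1$. On a smooth primal track this polynomial is a multiple of the determinant of the $\mathcal{U}$-Hessian, but the theorem needs neither a track nor a Hessian. It follows that a log-concave random perturbation stays log-concave after the minimizer has been observed. We also obtain explicit probability bounds for nondegeneracy, measured relative to the subdifferential. The density remains polynomial for every maximal monotone operator, but then it need not be log-concave.

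**Keywords** Convex minimization, $\mathcal{VU}$-decomposition, $\mathcal{U}$-Hessian, proximal points, nondegeneracy, log-concavity.

## 1 Introduction and motivation

We study the family of problems

$$\min_{x\in\mathbb{R}^n} f(x)-c^\top x, \tag{1}$$

where $f$ is closed, proper and convex, and the *tilt* $c$ ranges over $\mathbb{R}^n$. A point $x$ solves (1) exactly when $c\in\partial f(x)$. The subdifferentials therefore cover the tilts for which (1) is solvable, and they overlap only in a null set.

The $\mathcal{VU}$-theory of [LOS00] attaches to $x$ the subspace $\mathcal{V}(x)$ parallel to $\partial f(x)$ and its orthogonal complement $\mathcal{U}(x)$. Second-order information is carried by a $\mathcal{U}$-Hessian, which depends on the choice of a subgradient. Mifflin and Sagastizábal [MS05] built an algorithm on this decomposition. Their superlinear rate presupposes a relative interior condition and a smooth *primal-dual track*. Such tracks come from structural assumptions on $f$; see [MS00], [MS02], and, for partial smoothness, [Lew02], [Liu26]. They exist for almost every tilt of a semialgebraic convex program [BDL11]. A general convex function, however, can lack a $\mathcal{U}$-Hessian for almost every tilt. This leaves the question of what second-order $\mathcal{VU}$-structure follows from convexity alone.

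Two qualitative results hold without structural assumptions. Drusvyatskiy and Lewis [DL11], building on Larman [Lar71], showed that $c\in\mathrm{ri}\,\partial f(x)$ for almost every tilt. Caravenna and Daneri [CD10] proved that the conditional measures of Lebesgue measure on the faces of a convex function are equivalent to Hausdorff measure. For the conjugate of $f$ these faces are the sets $\partial f(x)$, and their theorem is the closest predecessor of ours. Even absolute continuity is delicate: for a general family of disjoint segments in $\mathbb{R}^3$ the conditional measures can be point masses [AKP04].

Our main result, Theorem 6, gives the form of the conditional densities. **For every closed proper convex $f$ and almost every minimizer $x$, the density on $\partial f(x)$ is a polynomial of degree at most $\dim\mathcal{U}(x)$, and its $\dim\mathcal{U}(x)$-th root is concave.** If $\mathcal{U}(x)=\{0\}$, the density is constant. On a track the polynomial is a multiple of the determinant of the $\mathcal{U}$-Hessian. Thus the two characteristic properties of this determinant, as a function of the subgradient, survive when the Hessian itself does not exist.

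One consequence concerns inverse optimization. If the tilt is an unknown parameter plus log-concave noise, then the likelihood of the parameter, given the observed minimizer, is log-concave for every $f$. Another consequence is a quantitative form of [DL11], part of which extends to all maximal monotone operators.

The theorem also bears on a conjecture of Klartag [Kla17, Ch. 6]. A *leaf* of a nonexpansive map from $\mathbb{R}^n$ to $\mathbb{R}^m$ is a maximal set on which the map is an isometry. The conjecture predicts, in particular, that conditional measures on leaves inherit log-concavity. Ciosmak [Cio21] proved this for leaves of the largest possible dimension $m$. We obtain it for leaves of every dimension when the map is the identity minus a proximal map. We also give a nonexpansive map of $\mathbb{R}^3$ for which it fails on one-dimensional leaves. We know of no earlier proof of either statement.

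All our results concern almost every tilt. They make no assertion about one prescribed minimizer, and we claim no new convergence rate.

Section 2 sets up the $\mathcal{VU}$-objects and treats the smooth case. Section 3 computes volumes of slices, using two technical results proved in Appendix A. The main theorem is in Section 4, its consequences are in Section 5, and examples are in Section 6.

We write $|\cdot|$ for the Euclidean norm, $\mathbb{B}$ for the closed unit ball, $\mathrm{vol}$ for Lebesgue measure and $J$ for a Jacobian matrix. On a convex set, $d\mathcal{H}$ denotes Lebesgue measure of its affine hull, which is a unit mass if the set is a point. Other notation follows [RW98].

## 2 $\mathcal{VU}$-theory

### 2.1 $\mathcal{VU}$-space decomposition and density systems

Throughout, $T$ is a maximal monotone operator on $\mathbb{R}^n$, the main case being $T=\partial f$. For $x\in\mathrm{dom}\,T$ and any $g\in T(x)$, let

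$$\mathcal{V}(x):=\mathrm{lin}(T(x)-g),\qquad \mathcal{U}(x):=\mathcal{V}(x)^\perp .$$

We use the following standard facts.

**(M1)** $T$ has a closed graph and convex values. Its domain lies between a convex set and the closure of that set [RW98, 12.8, 12.41].

**(M2)** $T$ is locally bounded at $x$ if and only if $x$ is not a boundary point of $\mathrm{cl\,dom}\,T$. At such a boundary point, $T(x)$ is empty or unbounded [RW98, 12.37, 12.38].

**(M3)** A monotone mapping has more than one value only on a null set [AA99, Thm. 2.2].

**(M4)** For a matrix $M$, the mapping $u\mapsto M^\top T(Mu+a)$ is maximal monotone if $\mathrm{rge}\,M+a$ meets $\mathrm{ri\,dom}\,T$. A sum of two maximal monotone operators is maximal if the relative interiors of their domains meet [RW98, 12.43, 12.44].

**(M5)** The Yosida approximation $T^\varepsilon:=(I-(I+\varepsilon T)^{-1})/\varepsilon$ is monotone and Lipschitz, and $T^\varepsilon(u)\in T(u-\varepsilon T^\varepsilon(u))$. For $u\in\mathrm{dom}\,T$, let $T^0(u)$ be the least-norm element of $T(u)$. Then $|T^\varepsilon(u)|\le|T^0(u)|$, and $T^\varepsilon(u)\to T^0(u)$ as $\varepsilon\downarrow0$ [Bré73, Prop. 2.6].

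By (M3), almost every $g\in\mathrm{rge}\,T$ belongs to $T(x)$ for exactly one $x$, which we denote by $x(g)$. The graph of $T$ is $\sigma$-compact. Hence so are its range, the set of points with two preimages, and $T(K)$ for closed $K$. Thus $x(\cdot)$ is a Borel map on a Borel set.

**Definition 1** A *density system* for $T$ consists of a $\sigma$-finite Borel measure $\nu$ on $\mathrm{dom}\,T$ and a Borel function $(x,g)\mapsto P_x(g)\ge0$ on the graph of $T$. We require that $\int_{T(x)}P_x\,d\mathcal{H}>0$ for $\nu$-almost every $x$, and that

$$\int_{\mathrm{rge}\,T}\varphi(x(g),g)\,dg=\int\Big(\int_{T(x)}\varphi(x,g)P_x(g)\,d\mathcal{H}(g)\Big)d\nu(x) \tag{2}$$

for every Borel function $\varphi\ge0$. □

Suppose a random tilt $c$ has density $\rho$. By (2), on the event $c\in\mathrm{rge}\,T$, the solution $x(c)$ has $\nu$-density $\ell(x):=\int_{T(x)}\rho P_x\,d\mathcal{H}$. Given $x(c)=x$, the tilt has the conditional density

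$$\pi_x:=\rho P_x/\ell(x)\quad\text{on }T(x). \tag{3}$$

Taking $\rho$ Gaussian shows that $T$ determines the null sets of $\nu$. By uniqueness of conditional laws, it also determines almost every $P_x$ up to a constant factor and a null set. "Almost every minimizer" refers to $\nu$, or to the law of $x(c)$ when a random tilt has been specified.

### 2.2 Primal-dual tracks

Let $\chi$ be a $C^2$ embedding of an open subset of $\mathbb{R}^d$ into $\mathbb{R}^n$, with values in $\mathrm{dom}\,\partial f$. We call $\chi$ a *track* if $f\circ\chi$ is $C^2$ and $J\chi(u)$ is a basis matrix for $\mathcal{U}(\chi(u))$ at every $u$. For $g\in\partial f(\chi(u))$ put

$$H(u;g):=\nabla^2\big(f\circ\chi-g^\top\chi\big)(u).$$

This matrix is affine in $g$. It is positive semidefinite, because $u$ minimizes the function being differentiated. A primal track leading to $\bar x$ in the sense of [MS05, Def. 1], with $0\in\mathrm{ri}\,\partial f(\bar x)$, is a track. For it, $H(0;g)$ is the $\mathcal{U}$-Hessian associated with $g\in\mathrm{ri}\,\partial f(\bar x)$.

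The next computation is of a classical kind; see [TPM16] for its use with structured randomized convex programs. It serves only to interpret $P_x$.

**Lemma 2** *For any density system of $\partial f$ and $\nu$-almost every point $x=\chi(u)$ of a track, $P_x$ equals a constant multiple of $\det H(u;\cdot)$ almost everywhere on $\partial f(x)$.*

*Proof.* Locally, choose a $C^1$ orthonormal basis matrix $V(u)$ for $\mathcal{V}(\chi(u))$. Every $g\in\partial f(\chi(u))$ satisfies $J\chi^\top g=\nabla(f\circ\chi)$. Hence it has the form

$$\Psi(u,y):=J\chi\,[J\chi^\top J\chi]^{-1}\nabla(f\circ\chi)+V(u)y .$$

Differentiating $J\chi^\top\Psi=\nabla(f\circ\chi)$ gives $J\chi^\top J_u\Psi=H(u;g)$. Since $J_y\Psi=V(u)$,

$$|\det J\Psi|=\det H(u;g)\,\det[J\chi^\top J\chi]^{-1/2}.$$

Apply the area formula on $\{(u,y):\Psi(u,y)\in\partial f(\chi(u))\}$. By (M3), almost every image point has one preimage. We obtain a formula of type (2) for the tilts whose minimizer lies on the track. Uniqueness of conditional laws gives the result. □

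### 2.3 $\mathcal{U}$-Lagrangians in fixed coordinates

Without a track we cannot differentiate $\mathcal{V}(x)$. Instead, we group together subdifferentials that can be described in the same coordinates.

Let $0<k<n$ and $d=n-k$. Choose $k$ of the coordinates, and accordingly write $x=(v,u)$ and $g=(y,w)$ in $\mathbb{R}^k\times\mathbb{R}^d$. A nonempty Borel set $C\subset\mathrm{dom}\,T$ is a *chart* if, for some such splitting and some simplex $\Delta\subset\mathbb{R}^k$ with nonempty interior,

$$T(x)=\{(y,w_x(y)):y\in B_x\}\quad\text{and}\quad\Delta\subset B_x\qquad\text{for all }x\in C.$$

Here each $w_x$ is an affine map, $x\mapsto w_x$ is Borel and bounded, and each $B_x$ is closed and convex. For $y\in\mathbb{R}^k$ define

$$\begin{aligned}
S_y(u)&:=\{w:(y,w)\in T(v,u)\text{ for some }v\},\\
C_y&:=\{x\in C:y\in B_x\},\\
m_y(E)&:=\mathrm{vol}\,\{w_x(y):x\in E\cap C_y\}\qquad\text{for Borel }E\subset C.
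\end{aligned}$$

When $T=\partial f$, the elements of $S_y(u)$ are subgradients of $u\mapsto\inf_v\{f(v,u)-y^\top v\}$. This is the $\mathcal{U}$-Lagrangian of [LOS00], formed with a fixed splitting.

**Lemma 3** *The set $\{x\in\mathrm{dom}\,T:0<\dim\mathcal{V}(x)<n\}$ is a countable disjoint union of charts. For each chart the following hold:*

*(i) every $S_y$ is monotone, and it is cyclically monotone if $T=\partial f$;*

*(ii) if $y\in\mathrm{int}\,\Delta$, then $S_y$ is maximal monotone and $S_y(u)=\{w_x(y)\}$ for all $x=(v,u)\in C$;*

*(iii) the map $(v,u)\mapsto u$ is injective on $C$;*

*(iv) every $m_y$ is a finite Borel measure on $C$, and for Borel $\varphi\ge0$*

$$\int_{\{g:\,x(g)\in C\}}\varphi(x(g),g)\,dg=\int_{\mathbb{R}^k}\int_{C_y}\varphi\big(x,(y,w_x(y))\big)\,dm_y(x)\,dy. \tag{4}$$

*Proof.* The sets $\{x:\dim T(x)\ge j\}$ and $\{x:(y,w)\in T(x)\text{ for some }w\}$ are projections of $\sigma$-compact sets, so they are Borel. Fix a splitting and a simplex $\Delta$ with rational vertices. Then the points $x$ for which $\dim T(x)=k$ and the $y$-projection of $T(x)$ contains $\Delta$ form a Borel set. Countably many such sets cover $\{x:\dim T(x)=k\}$.

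On each of them the $y$-projection maps the affine hull of $T(x)$ bijectively onto $\mathbb{R}^k$, which defines $w_x$. For a vertex $y$ of $\Delta$ and a closed set $K$, the condition $w_x(y)\in K$ defines the trace of a $\sigma$-compact set. Hence $x\mapsto w_x$ is Borel. Subdividing according to the size of $w_x$ and removing overlaps gives the charts. Note also that $\{(x,y):x\in C_y\}$ is Borel, since the graph of $T$ is closed.

For item (i), write the monotonicity or cyclic monotonicity inequality for points of the graph of $T$ having the same $y$. The terms containing $y$ cancel.

Now let $y\in\mathrm{int}\,\Delta$, $x=(v,u)\in C$ and $(y,w')\in T(v',u)$. Comparison with $(y',w_x(y'))\in T(v,u)$ gives

$$(v'-v)^\top(y-y')\ge0\quad\text{for all }y'\in\Delta.$$

Thus $v'=v$ and $w'=w_x(y)$. This proves (iii) and the formula in (ii).

For maximality, let $T'(y,u):=\{(v,w):(y,w)\in T(v,u)\}$. Exchanging $v$ and $y$ preserves the pairing $v^\top y+u^\top w$, so $T'$ is maximal monotone. The $y$-projection of its domain contains $\Delta$. Linear maps commute with relative interiors of convex sets, so by (M1) the projection of $\mathrm{ri\,dom}\,T'$ contains $\mathrm{int}\,\Delta$. Then (M4), applied to $u\mapsto(y,u)$, shows that $S_y$ is maximal.

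For (iv), let $Z_y$ be a Borel null set containing all points with two $S_y$-preimages. By (iii), the Borel map $x\mapsto w_x(y)$ on $C_y$ is injective outside the preimage of $Z_y$. Injective Borel maps take Borel sets to Borel sets. Hence $m_y$ is a measure, namely the image of Lebesgue measure under the inverse of this map. It is finite because $w_x$ is bounded on $C$. For almost every $y$, the inverse map agrees almost everywhere with $w\mapsto x((y,w))$. Fubini's theorem now gives (4). □

## 3 Volumes of slices

Because $w_x$ is affine, the map $x\mapsto w_x(y)$ at a convex combination of values of $y$ is the same combination of monotone maps of $u$. The following proposition collects what we need about such combinations.

**Proposition 4** *Let $A\subset\mathbb{R}^d$ be compact and let $W_0,\dots,W_r:A\to\mathbb{R}^d$ be continuous and monotone. Put $W_\lambda:=\sum_i\lambda_iW_i$.*

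*(i) Suppose that for each $i\ge1$ there is a maximal monotone $T_i$ with $T_i(u)=\{W_i(u)\}$ on $A$. Then $\lambda\mapsto\mathrm{vol}\,W_\lambda(A)$ is a polynomial of degree at most $d$ on*

$$\Lambda:=\Big\{\lambda\ge0:\ \sum_i\lambda_i=1,\ \lambda_0>0\Big\}.$$

*(ii) Suppose that $W_0$ and $W_1$ are cyclically monotone. Let $\nu$ be a finite Borel measure on $A$, and let $a_0,a_1>0$ satisfy $\mathrm{vol}\,W_i(E)\ge a_i^d\,\nu(E)$ for $i=0,1$ and all compact $E\subset A$. Then, for $0<t<1$,*

$$\mathrm{vol}\,\big((1-t)W_0+tW_1\big)(A)\ge\big((1-t)a_0+ta_1\big)^d\,\nu(A).$$

*Proof.* These are Lemmas 14 and 15 in Appendix A. □

Item (i) imposes no extension hypothesis on $W_0$. This allows the next proof to reach the relative boundary of $T(x)$, where Lemma 3(ii) is unavailable.

**Lemma 5** *For each chart $C$ there are a finite Borel measure $\nu_C$ on $C$ and polynomials $q_x$ of degree at most $d$ on $\mathbb{R}^k$, with coefficients Borel in $x$, such that*

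$$m_y(E)=\int_{E\cap C_y}q_x(y)\,d\nu_C(x)\quad\text{for all }y\in\mathbb{R}^k\text{ and all Borel }E\subset C. \tag{5}$$

*For $\nu_C$-almost every $x$, the polynomial $q_x$ is nonnegative on $B_x$ and is not identically zero. If $T=\partial f$, then $q_x^{1/d}$ is concave on $B_x$ for $\nu_C$-almost every $x$.*

*Proof.* Call a compact set $A\subset C$ *regular* if $x\mapsto w_x$ is continuous on $A$. By Lusin's theorem, every Borel subset of $C$ can be approximated from inside by regular sets, with respect to any given finite Borel measure. By Lemma 3(iii), we may identify a regular set homeomorphically with its $u$-projection. If $A\subset C_y$, then $x\mapsto w_x(y)$ is a continuous selection of $S_y$ on $A$, and its image has volume $m_y(A)$.

Choose a simplex $\Delta_0\subset\mathrm{int}\,\Delta$ with affinely independent vertices $y_0,\dots,y_k$. Let $A$ be regular. By Lemma 3(ii), Proposition 4(i) applies to $W_i(x):=w_x(y_i)$. It shows that $y\mapsto m_y(A)$ agrees on $\mathrm{int}\,\Delta_0$ with a polynomial $Q_A$ of degree at most $d$.

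Next let $y\in\mathbb{R}^k$ be any point such that $A\subset C_y$, and take $y'\in\mathrm{int}\,\Delta_0$. Apply Proposition 4(i) to $W_0(x):=w_x(y)$ and $W_1(x):=w_x(y')$. The function

$$t\mapsto m_{(1-t)y+ty'}(A)$$

is a polynomial on $[0,1)$. For $t$ near 1 it equals $Q_A((1-t)y+ty')$, so the two polynomials coincide. At $t=0$ we obtain $m_y(A)=Q_A(y)$.

Choose interpolation nodes $\eta_1,\dots,\eta_N\in\mathrm{int}\,\Delta_0$ for the polynomials of degree at most $d$, with Lagrange basis $\psi_1,\dots,\psi_N$. We have shown that

$$m_y(E)=\sum_j\psi_j(y)\,m_{\eta_j}(E)$$

for every regular $E\subset C_y$. Put $\nu_C:=\sum_jm_{\eta_j}$. Inner approximation with respect to $m_y+\nu_C$ extends the identity to all Borel $E\subset C_y$. Therefore (5) holds with

$$q_x(y):=\sum_j\psi_j(y)\,\frac{dm_{\eta_j}}{d\nu_C}(x).$$

For almost every $x$ we have $\sum_jq_x(\eta_j)=1$, so $q_x\ne0$. Applying (5) to all rational $y$ and using continuity shows that $q_x\ge0$ on $B_x$ for almost every $x$.

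Now suppose $T=\partial f$. Fix rational points $y,y'$ and rational numbers $t\in(0,1)$ and $a_0,a_1>0$. Put $y'':=(1-t)y+ty'$ and $a:=(1-t)a_0+ta_1$, and consider

$$E:=\{x\in C_y\cap C_{y'}:\ q_x(y)\ge a_0^d,\ \ q_x(y')\ge a_1^d,\ \ q_x(y'')<a^d\}.$$

If $\nu_C(E)>0$, take a regular $A\subset E$ with $\nu_C(A)>0$. By (5) and Lemma 3(i), Proposition 4(ii) applies to $w_x(y)$ and $w_x(y')$ on $A$. It gives $m_{y''}(A)\ge a^d\nu_C(A)$, whereas (5) gives $m_{y''}(A)<a^d\nu_C(A)$. Hence all these countably many sets $E$ are null.

It follows that, for almost every $x$,

$$q_x(y'')^{1/d}\ge(1-t)\,q_x(y)^{1/d}+t\,q_x(y')^{1/d}$$

for all rational $t$ and all rational $y,y'\in B_x$ at which $q_x$ is positive. Such points are dense in $B_x$, because $q_x$ is a nonzero polynomial that is nonnegative there. Continuity completes the proof. □

## 4 The $\mathcal{VU}$-disintegration

**Theorem 6** *Every maximal monotone operator $T$ on $\mathbb{R}^n$ has a density system $(\nu,P)$ such that, for $\nu$-almost every $x$ and with $d:=\dim\mathcal{U}(x)$:*

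*(i) $P_x$ is the restriction to $T(x)$ of a polynomial of degree at most $d$;*

*(ii) if $T=\partial f$ for a closed proper convex $f$ and $d\ge1$, then $P_x^{1/d}$ is concave on $\partial f(x)$ and positive on $\mathrm{ri}\,\partial f(x)$.*

*Proof.* We define the system on each piece of a countable Borel partition of $\mathrm{dom}\,T$.

The sets $T(x)$ of dimension $n$ overlap only in null sets, so there are countably many of them. On the corresponding points, let $\nu$ be counting measure and $P_x:=1$.

On the set where $T(x)$ is a single point, let $\nu$ be the image of Lebesgue measure under $x(\cdot)$, and let $P_x:=1$. This measure is finite on each subset on which $T$ is bounded.

Partition the remaining points into charts, using Lemma 3. On a chart $C$, let $\nu:=\nu_C$. Substituting (5) into (4) and applying Tonelli's theorem gives

$$\int_{\{g:\,x(g)\in C\}}\varphi(x(g),g)\,dg=\int_C\int_{B_x}\varphi\big(x,(y,w_x(y))\big)\,q_x(y)\,dy\,d\nu_C(x).$$

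On $T(x)$ we have $dy=\kappa_x\,d\mathcal{H}$, where $\kappa_x:=\det[I+Jw_x^\top Jw_x]^{-1/2}$ does not depend on $y$. Set $P_x(y,w_x(y)):=\kappa_xq_x(y)$, and set $P_x:=0$ on the exceptional null set of Lemma 5.

Summing over the pieces proves (2). Item (i) and the concavity in (ii) follow from Lemma 5. Finally, a nonnegative concave function that is not identically zero is positive on the relative interior of its domain. □

**Remark 7** Three comments on the scope of the theorem may be useful.

(*i*) The function $P_x$ is determined only up to a constant factor. By Lemma 2, the ratios $P_x(g)/P_x(g')$ extend ratios of $\mathcal{U}$-Hessian determinants to points where no Hessian exists.

(*ii*) Applied to the conjugate of a finite convex function, the theorem describes Lebesgue measure on the maximal convex sets where that function is affine. It thus shows that the densities whose existence is proved in [CD10] are polynomials.

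(*iii*) At no point does the proof differentiate $x\mapsto\mathcal{V}(x)$. It uses only the continuity on compact subsets that Lusin's theorem provides. □

## 5 Consequences of the disintegration

### 5.1 Random tilts

**Corollary 8** *Let $f$ be closed, proper and convex. Let $c=\theta+\xi$, where $\theta\in\mathbb{R}^n$ and $\xi$ has a log-concave density $\rho$. On the event that (1) is solvable, the following hold for almost every minimizer $x$:*

*(i) given $x(c)=x$, the tilt has a log-concave density on $\partial f(x)$;*

*(ii) the $\nu$-density of $x(c)$, namely*

$$\ell_x(\theta):=\int_{\partial f(x)}\rho(g-\theta)P_x(g)\,d\mathcal{H}(g),$$

*is a log-concave function of $\theta$;*

*(iii) if $\xi\sim N(0,\sigma^2I)$ and $\Pi_{\mathcal{U}}$ is the orthogonal projector onto $\mathcal{U}(x)$, then*

$$\sigma^{-2}\,\Pi_{\mathcal{U}}\preceq-\nabla^2\log\ell_x(\theta)\preceq\sigma^{-2}I .$$

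*Proof.* By Theorem 6, the function $P_x$, extended by zero outside $\partial f(x)$, is log-concave. Item (i) follows from (3). The integrand in (ii) is jointly log-concave in $(\theta,g)$, and marginals of log-concave functions are log-concave [Pré73].

In the Gaussian case, differentiation under the integral gives

$$-\nabla^2\log\ell_x(\theta)=\sigma^{-2}I-\sigma^{-4}\Sigma_x,$$

where $\Sigma_x$ is the conditional covariance of $c$. Its range lies in $\mathcal{V}(x)$. Multiplying a Gaussian density by a log-concave function cannot increase its covariance [BL76, Thm. 5.1]. Hence $0\preceq\Sigma_x\preceq\sigma^2(I-\Pi_{\mathcal{U}})$. □

The measure $\nu$ does not depend on $\theta$. So maximum likelihood estimation of $\theta$ from independently observed minimizers is a convex problem, even when $f$ differs from one observation to the next.

Random weights are covered as well. Let $h_1,\dots,h_m$ be finite convex functions, and let $(c,\alpha)$ have a log-concave density on $\mathbb{R}^n\times(0,\infty)^m$. Consider the function of $(x,\tau)$ that equals $f(x)$ if $h_j(x)\le\tau_j$ for all $j$, and $+\infty$ otherwise. Applying item (i) to it, with tilt $(c,-\alpha)$, shows that $(c,\alpha)$ is log-concave given the minimizer of $f(x)+\sum_j\alpha_jh_j(x)-c^\top x$.

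### 5.2 Nondegeneracy

**Corollary 9** *Let $T$ be maximal monotone and let $0<\delta<1$.*

*(i) Almost every $c\in\mathrm{rge}\,T$ belongs to $\mathrm{ri}\,T(x(c))$.*

*(ii) Let $c$ be uniform on a convex body $K$, and put $F:=T(x)\cap K$. For almost every $x$ and every $z\in F$,*

$$\mathrm{Prob}\big(c\in\delta z+(1-\delta)F\ \big|\ x(c)=x\big)\ \ge\ \begin{cases}1-n^2\delta&\text{in general},\\ (1-\delta)^n&\text{if }T=\partial f.\end{cases}$$

*(iii) Let $T=\partial f$ and let $c$ have a log-concave density. For almost every $x$, the conditional covariance $\Sigma_x$ of $c$ is positive definite on $\mathcal{V}(x)$. With conditional probability at least $(1-\delta)^{\dim\mathcal{V}(x)}$,*

$$f(x+h)-f(x)-c^\top h\ \ge\ \delta\,(h^\top\Sigma_xh)^{1/2}\quad\text{for all }h\in\mathbb{R}^n. \tag{6}$$

*Proof.* Item (i) follows from (2), because the relative boundary of a convex set is $\mathcal{H}$-null. For the other items put $k:=\dim\mathcal{V}(x)$ and $d:=n-k$. We may assume $k\ge1$.

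In (ii), the conditional probability of $(1-s)z+sF$, for $0\le s\le1$, is

$$Q(s)=s^k\int_FP_x\big((1-s)z+sg\big)\,d\mathcal{H}(g)\Big/\int_FP_x\,d\mathcal{H}.$$

This is a polynomial of degree at most $n$, with $0\le Q\le1$ on $[0,1]$ and $Q(1)=1$. Markov's inequality for polynomials, applied to $Q-\frac12$, gives $|Q'|\le n^2$ on $[0,1]$. This proves the first bound. If $T=\partial f$, Theorem 6 gives $P_x((1-s)z+sg)\ge s^dP_x(g)$, so $Q(s)\ge s^n$.

For (iii), let $\pi$ be the log-concave conditional density and $b$ its mean. All probabilities and expectations below are conditional. Log-concavity gives

$$\mathrm{Prob}\big(c\in\delta b+(1-\delta)\partial f(x)\big)\ge(1-\delta)^k\int\pi(g)^{1-\delta}\pi(b)^\delta\,d\mathcal{H}(g)=(1-\delta)^k\,\mathrm{E}\Big[\Big(\frac{\pi(b)}{\pi(c)}\Big)^{\delta}\Big].$$

By Jensen's inequality, $\mathrm{E}\log\pi(c)\le\log\pi(b)$. A second application of it shows that the last expectation is at least 1.

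Suppose now that $c=\delta b+(1-\delta)g$ with $g\in\partial f(x)$. Fix $h$ and let $\beta:=\sup\{h^\top g':g'\in\partial f(x)\}$. Since $f(x+h)-f(x)\ge\beta$, we may assume that $\beta$ is finite. A nonnegative log-concave random variable has standard deviation at most its mean [KPB61]. Apply this to $\beta-h^\top g'$, with $g'$ distributed according to $\pi$. It gives $\beta-h^\top b\ge(h^\top\Sigma_xh)^{1/2}$. Since $\beta-h^\top c\ge\delta(\beta-h^\top b)$, inequality (6) follows. Finally, $\Sigma_x$ is positive definite on $\mathcal{V}(x)$ because $\pi$ is a density on a translate of that subspace. □

To interpret (ii), suppose $F$ contains a relative ball of radius $r$ and take $z$ to be its center. On the stated event, $c$ lies at distance at least $\delta r$ from the relative boundary of $T(x)$. In (iii), the probability bound depends on $\dim\mathcal{V}(x)$ and not on $n$.

### 5.3 Proximal points

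For $\mu>0$, let $p_\mu(z):=\mathrm{argmin}_p\{f(p)+\frac\mu2|p-z|^2\}$.

**Corollary 10** *Let $f$ be closed, proper and convex. The leaves of the nonexpansive map $I-p_\mu$ are the sets $x+\mu^{-1}\partial f(x)$, $x\in\mathrm{dom}\,\partial f$. On almost every leaf, the conditional density of Lebesgue measure has properties (i) and (ii) of Theorem 6. In particular, a random prox-center with a log-concave density is log-concave given its proximal point.*

*Proof.* Let $R$ be the resolvent of any maximal monotone operator, and put $N:=I-R$. For two points $z,z'$, let $a:=R(z)-R(z')$ and $b:=N(z)-N(z')$. Monotonicity gives $a^\top b\ge0$, so

$$|z-z'|^2=|a|^2+2a^\top b+|b|^2\ge|b|^2, \tag{7}$$

with equality exactly when $a=0$. Hence the leaves of $N$ are the nonempty level sets of $R$. For $R=p_\mu$ these are the subdifferentials of $f/\mu+\frac12|\cdot|^2$. Apply Theorem 6 and Corollary 8 to this function. □

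Taking $f$ to be an indicator function gives the same conclusion for the projection onto any nonempty closed convex set.

## 6 Examples

**Example 11 (Sharpness)** Let $f$ be the indicator function of $\mathbb{B}\subset\mathbb{R}^n$, with $n\ge2$. For $|x|=1$, the set $\partial f(x)$ is a ray and $\dim\mathcal{U}(x)=n-1$. Polar coordinates give $P_x(g)=|g|^{n-1}$. So neither the degree bound nor the concavity exponent in Theorem 6 can be improved. With $K=\mathbb{B}$ and $z=0$, the bound $(1-\delta)^n$ in Corollary 9(ii) is attained. □

**Example 12 (No $\mathcal{U}$-Hessian)** Let $D\subset\mathbb{R}^2$ be a convex body whose outer normal angle is a continuous, strictly increasing, singular function of arc length. Let $f$ be the distance to $D$. For $0<|c|<1$, problem (1) is solved by the boundary point $x$ with outer normal $c/|c|$, and $\partial f(x)$ is the segment from $0$ to that normal. Thus $P_x(g)=|g|$, and $\nu$ is the curvature measure of $D$.

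Near $x$, write the boundary as the graph of $-\kappa(u)$ over its tangent line. For small $u$, the $\mathcal{U}$-Lagrangian associated with $c$ equals $|c|\kappa(u)$. A singular measure has infinite derivative almost everywhere with respect to itself. Hence $\kappa(u)/u^2\to\infty$ as $u\to0$, at $\nu$-almost every $x$. So the $\mathcal{U}$-Hessian fails to exist for almost every tilt that has a minimizer. □

**Example 13 (Monotonicity does not give log-concavity)** In $\mathbb{R}^3$, let $e_3$ be the third unit vector and $N_{\mathbb{B}}$ the normal cone mapping of $\mathbb{B}$. Put

$$T_0(x):=4\,e_3\times x+N_{\mathbb{B}}(x),\qquad T:=I+T_0.$$

Both operators are maximal monotone. For $|x|=1$,

$$T(x)=\{sx+4\,e_3\times x:\ s\ge1\}.$$

The derivative of this parametrization with respect to $s$ is $x$. Its derivative along $h\perp x$, projected onto $x^\perp$, is $sh+4x_3\,x\times h$. The Jacobian determinant, and hence the conditional density, is therefore

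$$P_x=s^2+16x_3^2 .$$

For $x_3>\frac12$, its logarithm is strictly convex on $1\le s\le2$. So Theorem 6(ii) does not extend to monotone operators.

By (7), these rays are leaves of the nonexpansive map $I-(I+T_0)^{-1}$. The uniform law on $7\mathbb{B}$ is log-concave, but its conditional laws fail to be log-concave on a family of leaves of positive measure. Thus the theorem of [Cio21] does not extend to the lower-dimensional leaves of all nonexpansive maps. □

## Concluding remarks

On a track, the determinant of the $\mathcal{U}$-Hessian is a polynomial in the subgradient and has a concave root. We have shown that the conditional density of tilts retains both properties for every closed proper convex function, at almost every minimizer. The first property follows from monotonicity alone, while the second can fail without cyclic monotonicity.

We do not know whether, for $T=\partial f$, the polynomial $P_x$ is always a multiple of the determinant of a positive semidefinite matrix depending affinely on $g\in\partial f(x)$. Such a matrix would be a rescaled $\mathcal{U}$-Hessian. A necessary condition is that $P_x$ have only real zeros on lines in the affine hull that meet $\mathrm{ri}\,\partial f(x)$. Theorem 6 implies this when $\dim\mathcal{U}(x)\le2$, and we leave it open in higher dimensions.

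## Appendix A: Technical results on volumes

The idea behind the first lemma, that a Jacobian determinant is a polynomial in the map, also underlies Hessian measures [CH00] and weak Jacobians of monotone maps [AA99]. The version needed here allows an arbitrary compact domain and one map whose maximal extension may be multivalued.

**Lemma 14** *Under the assumptions of Proposition 4(i), $\mathrm{vol}\,W_\lambda(A)$ is a polynomial of degree at most $d$ on $\Lambda$.*

*Proof.* We may assume $A\ne\emptyset$. Let $\tilde T$ be a maximal monotone extension of $W_0$, and let $N$ be the normal cone mapping of a ball containing $W_0(A)$ in its interior. By (M4), $T_0:=(\tilde T^{-1}+N)^{-1}$ is a maximal monotone extension of $W_0$. Its range is bounded, so its domain is $\mathbb{R}^d$ by (M1) and (M2). The same two facts give a bounded open set $\Omega\supset A$ on which $T_0,\dots,T_r$ have nonempty, uniformly bounded values.

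For $\varepsilon,\delta>0$ put

$$G^\varepsilon_\lambda:=\varepsilon I+\sum_i\lambda_iT_i^\varepsilon,$$

$$O_{\delta,\varepsilon}:=\{u:\ \text{for some }a\in A,\ |u-a|<\delta\text{ and }|T_i^\varepsilon(u)-W_i(a)|<\delta\text{ for all }i\}.$$

The set $O_{\delta,\varepsilon}$ is bounded and open, and it does not depend on $\lambda$. The map $G_\lambda^\varepsilon$ is Lipschitz and strongly monotone. It is therefore a bijection of $\mathbb{R}^d$ whose Jacobian determinant is positive almost everywhere. By the area formula,

$$Q_{\delta,\varepsilon}(\lambda):=\mathrm{vol}\,G_\lambda^\varepsilon(O_{\delta,\varepsilon})=\int_{O_{\delta,\varepsilon}}\det\Big(\varepsilon I+\sum_i\lambda_iJT_i^\varepsilon(u)\Big)du,$$

which is a polynomial in $\lambda$ of degree at most $d$. We claim that, for each $\lambda\in\Lambda$,

$$\mathrm{vol}\,W_\lambda(A)\le\liminf_{\varepsilon\downarrow0}Q_{\delta,\varepsilon}(\lambda)\le\limsup_{\varepsilon\downarrow0}Q_{\delta,\varepsilon}(\lambda)\le\mathrm{vol}\big(W_\lambda(A)+2\delta\mathbb{B}\big). \tag{8}$$

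The upper bound holds because $|G^\varepsilon_\lambda(u)-W_\lambda(a)|\le\delta+\varepsilon|u|$ whenever $u$ and $a$ are as in the definition of $O_{\delta,\varepsilon}$.

For the lower bound, let $G:=\sum_i\lambda_iT_i$ on $\Omega$. This mapping is monotone and bounded, with convex compact values and a relatively closed graph. By (M3), almost every $w\in W_\lambda(A)$ has only one $G$-preimage in $\Omega$. Fix such a point $w=W_\lambda(a)$, and let $u^\varepsilon$ solve $G^\varepsilon_\lambda(u^\varepsilon)=w$.

We show that $u^\varepsilon\to a$. Otherwise there is $s>0$, with $a+s\mathbb{B}\subset\Omega$, such that $|u^\varepsilon-a|\ge s$ along a sequence $\varepsilon\downarrow0$. Let $\tilde u^\varepsilon$ be the point of the segment $[a,u^\varepsilon]$ at distance $s$ from $a$, and pass to a subsequence with $\tilde u^\varepsilon\to\bar u$. For $u\in\Omega$, (M5) gives

$$G_\lambda^\varepsilon(u)\to G^0(u):=\sum_i\lambda_iT_i^0(u)\in G(u).$$

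By monotonicity,

$$(G^\varepsilon_\lambda(u)-w)^\top(u-u^\varepsilon)\ge0\quad\text{and}\quad\lim_{\varepsilon\downarrow0}\,(G^\varepsilon_\lambda(u)-w)^\top(u-a)\ge0 .$$

Take the convex combination that defines $\tilde u^\varepsilon$ and pass to the limit. This gives

$$(G^0(u)-w)^\top(u-\bar u)\ge0\quad\text{for all }u\in\Omega .$$

Put $u=\bar u+th$ and let $t\downarrow0$. For each $h$ we obtain some $w'\in G(\bar u)$ with $(w'-w)^\top h\ge0$. Since $G(\bar u)$ is convex and compact, $w\in G(\bar u)$. As $\bar u\ne a$, this contradicts the choice of $w$.

Now let $i\ge1$. By (M5), the vectors $T_i^\varepsilon(u^\varepsilon)$ are bounded for small $\varepsilon$, and their cluster points lie in $T_i(a)=\{W_i(a)\}$. Thus $T_i^\varepsilon(u^\varepsilon)\to W_i(a)$. Because $\lambda_0>0$, the equation $G^\varepsilon_\lambda(u^\varepsilon)=W_\lambda(a)$ then forces $T_0^\varepsilon(u^\varepsilon)\to W_0(a)$ as well. Hence $u^\varepsilon\in O_{\delta,\varepsilon}$, and so $w\in G_\lambda^\varepsilon(O_{\delta,\varepsilon})$, for all small $\varepsilon$. Fatou's lemma gives the lower bound in (8).

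Since $W_\lambda(A)$ is compact, the right side of (8) tends to the left side as $\delta\downarrow0$. So, on any finite subset of $\Lambda$, the function $\mathrm{vol}\,W_\lambda(A)$ is a limit of polynomials of degree at most $d$. It therefore agrees there with one of them. Apply this to a fixed set of interpolation nodes in $\Lambda$ together with one arbitrary further point. The result follows. □

The second lemma is a form of a known principle. It is related to displacement convexity [McC97], to its extension to generalized geodesics [AGS08, Ch. 9], and to Dinew's inequality for mixed Monge–Ampère measures [Din09]. We give a direct proof of the version we use.

We need three facts about optimal transport with quadratic cost, for measures of equal mass supported in a fixed compact set [Vil09, Thms. 5.10, 5.20, 9.4]:

- A plan is optimal exactly when its support is cyclically monotone.
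- Weak limits of optimal plans are optimal.
- The optimal plan is unique if one marginal is absolutely continuous.

**Lemma 15** *Under the assumptions of Proposition 4(ii), with $W:=(1-t)W_0+tW_1$ and $a:=(1-t)a_0+ta_1$, we have $\mathrm{vol}\,W(A)\ge a^d\nu(A)$.*

*Proof.* We may assume $\nu(A)>0$. Let $\mu_i$ be the image of $\nu$ under $W_i$. Applying the hypothesis to $E=W_i^{-1}(K)$ gives

$$\mathrm{vol}\,K\ge a_i^d\,\mu_i(K)\quad\text{for all compact }K. \tag{9}$$

In particular, $\mu_i$ is absolutely continuous. The image $\gamma_i$ of $\nu$ under $u\mapsto(u,W_i(u))$ has cyclically monotone support. It is thus the unique optimal plan between $\nu$ and $\mu_i$.

Choose finitely supported measures $\nu_j$ on $A$, of mass $\nu(A)$, converging weakly to $\nu$. Let $\gamma_{ij}$ be an optimal plan between $\nu_j$ and $\mu_i$. By compactness and uniqueness, $\gamma_{ij}\to\gamma_i$ weakly. Fix $\eta>0$. The closed set

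$$F_i:=\{(u,w)\in A\times W_i(A):|w-W_i(u)|\ge\eta\}$$

is $\gamma_i$-null, so $\gamma_{ij}(F_i)\to0$ as $j\to\infty$.

Fix $j$. For each atom $u$ of $\nu_j$ define

$$K_i(u):=\{w:(u,w)\in\mathrm{supp}\,\gamma_{ij},\ |w-W_i(u)|\le\eta\},\qquad e(u):=\sum_{i=0}^1\gamma_{ij}\big(F_i\cap(\{u\}\times\mathbb{R}^d)\big).$$

The sets $K_i(u)$ are compact, and (9) gives

$$\mathrm{vol}\,K_i(u)\ge a_i^d\,\gamma_{ij}\big(\{u\}\times K_i(u)\big)\ge a_i^d\big(\nu_j(\{u\})-e(u)\big).$$

Put $K(u):=(1-t)K_0(u)+tK_1(u)$. Then

$$\mathrm{vol}\,K(u)\ge a^d\big(\nu_j(\{u\})-e(u)\big).$$

This is the Brunn–Minkowski inequality when the right side is positive, and it is trivial otherwise.

Both plans have monotone support. Hence, for distinct atoms $u,u'$,

$$(u-u')^\top(w-w')\ge0\quad\text{for all }w\in K(u),\ w'\in K(u').$$

So $K(u)\cap K(u')$ lies in a hyperplane and has volume zero. Every $K(u)$ is contained in $W(A)+\eta\mathbb{B}$. Summing over the atoms gives

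$$\mathrm{vol}\big(W(A)+\eta\mathbb{B}\big)\ge a^d\big(\nu(A)-\gamma_{0j}(F_0)-\gamma_{1j}(F_1)\big).$$

Let $j\to\infty$ and then $\eta\downarrow0$. Since $W(A)$ is compact, the result follows. □
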